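# A Sharp Threshold for Randomization-Based Inference after Exact Matching under Network Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomization-based inference in matched studies conditions on the matched design. When treatments are dependent over a network, however, the list of who is matched to whom can reveal who was treated. We determine when this happens. We consider networks with bounded neighborhoods and exact matching on finitely many covariate strata, with matched sets of bounded size, network separation within sets, and ties broken uniformly at random. For treatments generated locally from independent noise, we derive an exact asymptotic formula for the information that the design carries about treatment. The formula yields a dependence index $\Lambda$: the design is asymptotically uninformative about within-set assignments if $\Lambda<1$ and informative if $\Lambda>1$. Under a model of locally dependent, continuous null outcomes, the same threshold governs the conditional normal approximation for the stratified Mann–Whitney statistic. Above it, no variance bound of order $n$ controls the conditional Type I error at small levels, although unconditional control can survive. If treated fractions vary across sets in every stratum, any nonvanishing treatment correlation makes the design informative. For balanced pair matching in one stratum, with treatment transmitted along bounded trees, the transition occurs exactly when Bartlett's spurious-correlation factor equals two.

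## 1 Introduction

### 1.1 Network dependence in matched observational studies

People who are connected in a social network tend to have similar exposures and similar health outcomes. Two such variables can appear associated even when they are independent (Lee and Ogburn, 2021). This raises the question of whether a network study can be arranged to resemble a randomized experiment.

Dong and Lee (2026) propose to do so by matching. They assume that treatments are independent beyond a fixed network distance, and they keep the members of each matched set farther apart than that distance. Conditional on the design, they analyze each set as uniformly randomized and distant sets as independent. This leads to a normal approximation and a conservative variance bound.

### 1.2 Challenges of conditioning on a matched design

Local dependence describes treatments before matching, whereas inference uses their distribution after matching. The two can be very different. If $i$ is paired with $j$, then the treatment of $i$ determines that of $j$. This gives evidence about the friends of $j$, hence about their matched partners, and so on. Alternating network ties and matches can carry information across the whole study.

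Network separation does not interrupt these chains, and neither does exact matching on covariates. Whether their effect dies out depends on the joint distribution of the treatments and on the composition of the matched sets.

### 1.3 Our contribution

We study networks with bounded neighborhoods and exact, network-separated matching on finitely many strata, with bounded set sizes and uniform tie-breaking. The network is otherwise arbitrary. Our contributions are as follows.

First, for locally generated treatments, we compute the mutual information between treatment and design to leading order (Theorem 1). We deduce a threshold, $\Lambda=1$, that separates uninformative from informative designs (Theorem 2). The informative direction needs only local dependence.

Second, we make the threshold explicit (Theorem 3). If treated fractions vary across sets in every stratum, any nonvanishing treatment correlation makes the design informative. A $1{:}(k-1)$ design that retains almost all units tolerates sufficiently weak dependence, but is informative once Bartlett's factor exceeds $k$. This last bound is exact for pairs in a single stratum under transmission along bounded trees.

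Third, for locally dependent null outcomes with a common continuous distribution in each stratum, we show that the conditional normal approximation holds if and only if the design is uninformative (Theorem 4).

Section 2 reviews related work and states the assumptions. Section 3 presents the threshold, Section 4 gives its consequences for inference, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Background and problem set-up

### 2.1 Literature review

With independent treatments, exact matching is the standard justification for uniform randomization inference (Rosenbaum, 2002). Recent work therefore concentrates on inexact matching (Guo and Rothenhäusler, 2023; Jin, 2026). Pashley et al. (2021) and Pimentel and Huang (2024) point out that an inexact match depends on the treatment vector in a way that a conditional analysis should respect. The effect studied here arises with exact matching.

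Dong and Lee (2026) is the closest work. The proof of their normal approximation applies local independence to the distribution of treatments given the design. If that conditional property is assumed outright, our results do not contradict theirs. We show that it does not follow from local dependence before matching, and we identify when the normal approximation nevertheless holds.

Mathematically, a matched design is a planted random constraint system. Coja-Oghlan et al. (2018, 2020) prove mutual information formulas for such systems with independent labels and strictly positive weights. Mossel et al. (2024) relate these quantities to weak recovery. In our problem the constraints are hard, and the labels are dependent over a fixed network that may contain many short cycles.

Our proof borrows several ideas from that literature:

- interpolation (Guerra and Toninelli, 2002; Montanari, 2005) and its adaptive form (Barbier et al., 2021);
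- revealing a few labels to remove correlations (Montanari, 2008; Coja-Oghlan et al., 2018);
- leaving a small reservoir of unused units (Coja-Oghlan et al., 2020);
- obtaining regularity at a penalized maximum (Mourrat, 2021).

Two further ingredients are needed. One is a convexity inequality for sets with a single treated or a single control unit (Lemma S3). The other is concentration of the distribution of posterior probabilities under network dependence (Lemma S4(c)), which plays the role of the multioverlap concentration of Barbier and Panchenko (2022).

### 2.2 Notation and the matched design

Consider a sequence of fixed networks on $n$ units, with distances $d_{ij}$. Fix $\kappa\ge d_0\ge1$, and suppose that each unit has at most $\Delta$ others within distance $\kappa$, where $\Delta$ does not depend on $n$. Distinct units are *close* if $d_{ij}\le d_0$.

Covariates divide the units into finitely many strata. Stratum $x$ contains a fraction $q_x+o(1)$ of the units, with $q_x>0$. Its units have binary treatments $Z_i$ with $\Pr(Z_i=1)=p_x\in(0,1)$. The network and covariates are held fixed throughout.

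A design $\mathcal M$ partitions the units into labelled sets, each with a *type* from a fixed finite list. Type $t$ specifies a stratum, a size $k_t$ and a treated fraction $\pi_t$. As in full matching, a set with $k_t\ge2$ has exactly one treated unit or exactly one control. Unmatched units are recorded as sets of size one, and the list includes these types.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $h$ for binary entropy. Logarithms are natural.

### 2.3 Assumptions

**Condition 1 (Local dependence).** If $d_{ij}>d_0$ for all $i\in I_1$ and $j\in I_2$, then $\mathbf Z_{I_1}$ and $\mathbf Z_{I_2}$ are independent.

**Condition 2 (Local generation).** There are independent random variables such that each $Z_i$ is a function of a bounded number of them, and two units share a variable only if they are close.

Condition 1 is that of Dong and Lee (2026). Condition 2 implies it. It covers a fixed number of rounds of transmission from independent initial states, as well as thresholded Gaussian moving averages.

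**Condition 3 (Exact matching with random tie-breaking).** The number $S_t$ of sets of type $t$ is a function of the stratum treatment totals, and $S_t/n\to a_t$ in probability. Given $\mathbf Z$, the design is uniform among the compatible designs with these counts in which any two members of a set are more than $\kappa$ apart. Each stratum has a type with $k_t\ge2$ and $a_t>0$.

We call type $t$ *active* if $a_t>0$. The counts account for all units, so, summing over the types of stratum $x$,
$$\sum_t a_tk_t=q_x,\qquad \sum_t a_tk_t\pi_t=q_xp_x .$$
If no separated design exists, all units are left unmatched. By Lemma S1, this has probability tending to zero. Otherwise $\mathcal M$ has zero covariate dissimilarity and meets both separation constraints of the dual-penalty method of Dong and Lee (2026).

## 3 Information carried by the matched design

Let $v_i$ be $Z_i$ minus the treated fraction of the set containing $i$. We call the design **uninformative** if
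$$\sup_{\mathbf b}\ \mathbb E\Big|\sum_{i=1}^n b_i(\mathcal M)\,v_i\Big|=o(n),\tag{1}$$
where $\mathbf b$ ranges over all functions of the design with values in $[-1,1]^n$. Otherwise it is **informative**. Allowing randomized $\mathbf b$ does not change the supremum.

Property (1) says that an analyst who sees only the design cannot construct scores with a nonvanishing within-set association with treatment. If, given $\mathcal M$, each set were uniformly randomized and distant sets were independent, the left side would be $O(\sqrt n)$. An informative design therefore violates at least one of these two properties.

### 3.1 A dependence index

A *noise scheme* $\mathsf W$ is a finite list of classes that does not depend on $n$. Class $c$ has an active type, a weight $a_c\ge0$, and a channel from $\{0,1\}$ to a finite alphabet. The weights of the classes of type $t$ sum to $a_t$.

For a class $c$ of size $k=k_c$, let $B=(B_1,\dots,B_k)$ be a uniformly random assignment of its type. Pass each $B_j$ independently through its channel to obtain a *report* $O_j$. The dependence created by matching is measured by the dual total correlation of the reports (Han, 1978):
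$$D_c=H(O_1,\dots,O_k)-\sum_{j=1}^kH(O_j\mid O_{-j}),\qquad D(\mathsf W)=\sum_c a_cD_c .$$

Next, in stratum $x$, choose class $c$ with probability $a_ck_c/q_x$ and draw $(B,O)$. Then $B_1$ is Bernoulli$(p_x)$. Given $\mathbf Z$, independently for each unit $i$ of the stratum, draw a *proxy*
$$Q_i\sim\text{the law of }(c,O_2,\dots,O_{k})\text{ given }B_1=Z_i .$$
Thus $Q_i$ is a noisy report on fictitious matched partners of $i$. The dependence created by the network is measured by the total correlation of the proxies:
$$\mathrm{TC}_n(\mathsf W)=\sum_iH(Q_i)-H(\mathbf Q),\qquad \mathrm{TC}(\mathsf W)=\limsup_n\frac{\mathrm{TC}_n(\mathsf W)}{n}.$$

The index compares the two sources of dependence:
$$\Lambda=\inf\{\lambda\ge0:\ \mathrm{TC}(\mathsf W)\le\lambda D(\mathsf W)\text{ for all }\mathsf W\},$$
with $\inf\emptyset=\infty$. It involves only the distribution of treatment before matching and the frequencies $a_t$. Independent treatments have $\Lambda=0$.

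### 3.2 The information formula and the threshold

Define $\bar\ell=\sum_xq_xh(p_x)-\sum_ta_t\log k_t$.

**Theorem 1 (Information in the design).** *Under Conditions 2 and 3,*
$$\liminf_{n\to\infty}\frac{I(\mathbf Z;\mathcal M)}{n}=\bar\ell-\sup_{\mathsf W}\{\mathrm{TC}(\mathsf W)-D(\mathsf W)\}.$$
*The inequality "$\le$" holds under Conditions 1 and 3.*

The theorem also applies along any subsequence. Because $H(\mathbf Z\mid\mathcal M)=H(\mathbf Z)-I(\mathbf Z;\mathcal M)$, it determines how much randomness remains for inference after matching.

**Theorem 2 (Sharp threshold).** *Suppose Condition 3 holds.*

*(a) Under Condition 1, the design is informative if $\Lambda>1$.*

*(b) Under Condition 2, the design is uninformative if $\Lambda<1$.*

### 3.3 Explicit thresholds

Let $\Sigma$ be the correlation matrix of $\mathbf Z$, and set
$$\mathcal B=\limsup_n\, n^{-1}\operatorname{tr}(\Sigma^2).$$
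This is the factor by which dependence inflates the variance of the average product of the standardized treatments and an independent copy of them (Bartlett, 1935). It is the classical measure of spurious correlation.

A design is *$k$-balanced* if every active type has one treated unit and $k-1$ controls. This requires $p_x=1/k$.

In the *tree transmission model*, the units form independent groups of mutually close units. Each group lies on a tree of bounded size, which may contain unobserved nodes. The root receives a fair sign. Along each edge $e$, independently, the sign is kept with probability $(1+\theta_e)/2$ and reversed otherwise. Units with a positive sign are treated. This model satisfies Condition 2.

**Theorem 3 (Bounds on the index).** *Suppose Conditions 1 and 3 hold.*

*(a) If every stratum has two active types with different treated fractions, and $\mathcal B>1$, then $\Lambda=\infty$.*

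*(b) In a $k$-balanced design, $\Lambda\ge(\mathcal B-1)/(k-1)$.*

*(c) In a $k$-balanced design, let $\mathbf Z^*$ satisfy Condition 1 with Bernoulli$(1/k)$ marginals. Suppose that each $Z_i$ independently equals $Z_i^*$ with probability $u$ and is otherwise a fresh Bernoulli$(1/k)$ draw. Then $\Lambda\le C_k\Delta u^4$, where $C_k$ depends only on $k$.*

*(d) In a $2$-balanced design with one stratum, under tree transmission, $\Lambda<1$ if $\mathcal B<2$ and $\Lambda>1$ if $\mathcal B>2$.*

Part (a) covers pair matching that discards a positive fraction of controls in each stratum. It covers every design in Condition 3 when no $p_x$ has the form $1/k$ or $1-1/k$. In these designs, the type of a friend's matched set is already evidence about that friend's treatment.

### 3.4 Illustrative examples

Suppose that units come in families of size $m$. Each member noisily copies a fair latent family sign, giving within-family correlation $r$. For balanced pairs in one stratum, Theorem 3(d) places the transition at
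$$(m-1)r^2=1 .$$
With families of five, the design is uninformative for $r<1/2$ and informative for $r>1/2$, for every fixed $\kappa$. This special case agrees with the known Kesten–Stigum threshold for the Ising antiferromagnet on random regular graphs (Coja-Oghlan et al., 2022).

In general, correlations alone do not determine the answer. In groups of seven, let the treatments be the seven nonzero linear forms modulo two of three fair bits. Then $\mathcal B=1$. For balanced pairs, however, the noiseless channel gives $\mathrm{TC}=\frac47\log2$ and $D=\frac12\log2$. Hence $\Lambda\ge8/7$, and the design is informative.

## 4 Randomization-based inference on either side of the threshold

Under the sharp null hypothesis of no causal effect, the outcome vector $\mathbf Y$ does not depend on the assignment. For a set $s$ with $n_{st}$ treated units, $n_{sc}$ controls and size $n_s$, let $U_s$ count the treated–control pairs in which the treated outcome is larger. We use the centered statistic of Dong and Lee (2026),
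$$T=\sum_s\frac{U_s-n_{st}n_{sc}/2}{n_s+1}.$$
Its randomization distribution is its law given $(\mathbf Y,\mathcal M)$. We evaluate that distribution at outcomes drawn as follows.

**Assumption 1 (Null outcomes).** The vector $\mathbf Y$ is independent of $(\mathbf Z,\mathcal M)$ and satisfies Condition 1 in place of $\mathbf Z$. Within each stratum, the outcomes have a common continuous distribution.

**Theorem 4 (Conditional normality and its failure).** *Suppose Conditions 1 and 3 and Assumption 1 hold. Let $\sigma_T^2=\operatorname{Var}(T\mid\mathbf Y,\mathcal M)$.*

*(a) There are constants $\tau_n$, bounded away from zero and infinity, such that $\operatorname{Var}(T\mid\mathbf Z,\mathcal M)/n=\tau_n^2+o_p(1)$ and $T/(\tau_n\sqrt n)\to\mathcal N(0,1)$ in distribution.*

*(b) If the design is uninformative, then*
$$\sup_y\big|\Pr(T\le y\sigma_T\mid\mathbf Y,\mathcal M)-\Phi(y)\big|\to0\quad\text{in probability}.\tag{2}$$

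*(c) If the design is informative, there is $\alpha_0>0$ such that, for every $K<\infty$,*
$$\limsup_n\ \Pr\Big\{\Pr\big(|T|>K\sqrt n\mid\mathbf Y,\mathcal M\big)\ge\alpha_0\Big\}>0 .\tag{3}$$
*Moreover, (2) fails for $\sigma_T$ and for every other scale computed from $(\mathbf Y,\mathcal M)$.*

The constant $\alpha_0$ does not depend on $K$. Hence, for an informative design, no variance bound of order $n$ gives conditional level $\alpha<\alpha_0$ with probability tending to one. This includes the Fréchet–Hoeffding bound of Dong and Lee (2026).

Part (a) gives their test a different justification. Given $(\mathbf Z,\mathcal M)$, Assumption 1 makes each $U_s$ follow its usual null distribution and makes distant sets independent. Their bound therefore dominates $\operatorname{Var}(T\mid\mathbf Z,\mathcal M)$, and the test controls the unconditional error asymptotically. This argument relies on the outcome model.

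## 5 Discussion

In our setting, whether exact matching resembles a randomized experiment is governed by $\Lambda$. The index depends on the treatment distribution and on the composition of the sets. It does not depend on $\kappa$, so a larger fixed separation cannot repair an informative design.

The results have several limitations. We do not settle the critical case $\Lambda=1$. Theorem 2(b) uses local generation, which is stronger than local dependence. Property (1) is uniform over scores, but (2) concerns typical outcomes under Assumption 1 and is not proved for every fixed outcome vector. The failure in (3) is shown to have nonvanishing probability along a subsequence. Finally, continuous covariates and deterministic tie-breaking can carry further information and require a separate analysis.

---

# Supplementary Materials

## S1 Proofs

### S1.1 Preliminary reductions

Constants $C$ do not depend on $n$. We use two standard inequalities. The first is
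$$\mathbb E_Pg\le \mathrm{KL}(P\Vert P')+\log\mathbb E_{P'}e^g.\tag{S1}$$
For the second (Maurey, 1979), let $f$ be a function of independent uniform permutations of $n$ objects in total. If a transposition changes $f$ by $O(1)$, then
$$\log\mathbb Ee^{\theta(f-\mathbb Ef)}\le Cn\theta^2\quad\text{for all }\theta.\tag{S2}$$

An *arm* is the set of treated units, or of controls, in a stratum. Call $\mathbf Z$ *regular* if all arm sizes and all $S_t$, divided by $n$, are within $\varepsilon_n$ of their limits. By Conditions 1 and 3, this has probability $1-o(1)$ if $\varepsilon_n\to0$ slowly enough.

Through Section S1.5, we condition on regularity. This changes any mutual information with $\mathbf Z$, and the left side of (1), by $o(n)$. The quantity $\mathrm{TC}_n$ always refers to the original law.

Let $\mathcal M^\circ$ be the uniform design with the same counts but no separation constraint. It is generated by uniformly permuting each arm among prescribed slots.

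**Lemma S1.** *Given regular $\mathbf Z$ and large $n$, the law of $\mathcal M$ has density at most $n^C$ with respect to that of $\mathcal M^\circ$. The two designs can be coupled so that the expected number of differently placed units is $O(\sqrt{n\log n})$. Consequently, $H(\mathcal M\mid\mathcal M^\circ)+H(\mathcal M^\circ\mid\mathcal M)=o(n)$.*

*Proof.* There are $O(n)$ pairs within distance $\kappa$, and each shares a set of $\mathcal M^\circ$ with probability $O(1/n)$. So at least half of all arrangements have at most $C_1$ violations, for a constant $C_1$.

A violation can be removed by swapping one of its units with another unit of the same arm. All but $O(1)$ choices remove it without creating a new one. Thus half of all arrangements are within $C_1$ transpositions of a separated arrangement, and separation has probability at least $n^{-C}$.

The coupling follows by the transportation argument of Marton (1986). By (S1) and (S2), the means of any 1-Lipschitz function under the two laws differ by $O(\sqrt{n\log n})$, and Kantorovich duality applies. Finally, each difference can be described with $O(\log n)$ bits. $\square$

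**Lemma S2.** *Let $\mathbf Q,\mathbf Q'$ be vectors of length $n$ over a finite alphabet $\mathcal A$, whose laws given $\mathbf Z$ are invariant under permutations within arms. Suppose their within-arm symbol counts differ in total by at most $\delta n$ in expectation, where $\delta\le1/2$. Then they can be coupled, given $\mathbf Z$, to differ in at most $\delta n$ coordinates in expectation, and*
$$|I(\mathbf Z;\mathbf Q)-I(\mathbf Z;\mathbf Q')|\le n\{h(\delta)+\delta\log|\mathcal A|\}.$$

*Proof.* Align equal symbols as far as the counts allow, and apply the same uniform permutation within each arm. Fano's inequality, applied to each coordinate, bounds both $H(\mathbf Q\mid\mathbf Q')$ and $H(\mathbf Q'\mid\mathbf Q)$. $\square$

### S1.2 Channels and a convexity inequality

Fix a stratum with propensity $p$. Let $\mathcal P$ be the probability measures on $[0,1]$ with mean $p$. This space is compact in Wasserstein distance.

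We identify a channel with the law $w\in\mathcal P$ of the posterior probability that its Bernoulli$(p)$ input equals one. Merging outputs with the same posterior changes neither $D$ nor $\mathrm{TC}_n$. Every finitely supported $w\in\mathcal P$ arises in this way. Write $\iota$ for the noiseless channel and $\omega$ for the useless channel, which is the point mass at $p$.

For a type $t$ of size $k$, define
$$\psi_t(b)=\frac{\Pr(B=b)}{\prod_jp^{b_j}(1-p)^{1-b_j}},$$
and extend it multilinearly to $[0,1]^k$. With $L(y)=y\log y$, set
$$F_t(w_1,\dots,w_k)=\int L(\psi_t)\,dw_1\cdots dw_k .$$
Powers denote repeated arguments. We have
$$\ell_t:=F_t(\iota^k)=-\log\Pr\{\mathrm{Bin}(k,p)=k\pi_t\},\qquad \sum_ta_t\ell_t=\bar\ell .$$

Reports sent through $w_1,\dots,w_k$ have density $\psi_t$ with respect to $w_1\otimes\cdots\otimes w_k$. Write $t$, $k$ and $w$ for the type, size and channel of class $c$. Expanding the entropies gives
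$$D_c=(k-1)F_t(w^k)-kF_t(\omega,w^{k-1}),$$
$$\sum_iI(Z_i;Q_i)=n\sum_ca_ck\{F_t(\iota,w^{k-1})-F_t(\omega,w^{k-1})\}+o(n).$$
Define $g_c=\ell_t-kF_t(\iota,w^{k-1})+(k-1)F_t(w^k)$. Since $I(\mathbf Z;\mathbf Q)=\sum_iI(Z_i;Q_i)-\mathrm{TC}_n$, we obtain
$$I(\mathbf Z;\mathbf Q)+n\sum_ca_cg_c=n\bar\ell-\mathrm{TC}_n(\mathsf W)+nD(\mathsf W)+o(n).\tag{S3}$$

**Lemma S3.** *For every type and all $\rho,w\in\mathcal P$,*
$$F_t(\rho^k)-kF_t(\rho,w^{k-1})+(k-1)F_t(w^k)\ge0.\tag{S4}$$

*Proof.* The expression vanishes for $k=1$. For $k\ge2$, assume by symmetry that one unit is treated. By continuity, assume that the measures are supported away from 1.

Put $u_j=(1-\mu_j)/(1-p)$ and $r_j=\mu_j/(pu_j)$. Then $\psi_t(\mu)=\bar r\prod_ju_j$, where $\bar r=k^{-1}\sum_jr_j$. Hence
$$L(\psi_t)=\psi_t\sum_j\log u_j+L(\bar r)\prod_ju_j .$$
All the measures have mean $p$, so the integral of $\psi_t\log u_j$ depends only on the $j$th measure. These terms cancel in (S4).

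Under the probability measures $u_j\,dw_j$, the variable $\bar r$ has mean one. Use the identity
$$L(y)=\int_0^\infty\{e^{-\theta y}-1+y(1-e^{-\theta})\}\,\theta^{-2}\,d\theta ,$$
and put $\phi_w(\theta)=\int e^{-\theta r_1/k}u_1\,dw\ge0$. The left side of (S4) becomes
$$\int_0^\infty\{\phi_\rho^k-k\phi_\rho\phi_w^{k-1}+(k-1)\phi_w^k\}\,\theta^{-2}\,d\theta .$$
The integrand is nonnegative because $y^k$ is convex on $[0,\infty)$. $\square$

### S1.3 The information in one additional observation

A *clue* is specified by a stratum and the law of a finite-valued pair $(B,O)$ with $B\in\{0,1\}^r$. To generate it, draw $(B,O)$ independently of everything else. For each $j$, choose an unused unit $i_j$ uniformly from the arm with treatment $B_j$. Reveal $(i_1,\dots,i_r,O)$. Several clues from one stratum can be combined into a single clue.

We use three kinds:

- A *set clue* has $B$ uniform of type $t$ and $O$ constant.
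- An *open set clue* has the same $B$, with $O=B$.
- A *unit clue* of class $c$ has $r=1$ and uses the pair $(B_1,(O_2,\dots,O_k))$ of that class.

Fix $\delta>0$ and a finite collection of channels. An *admissible list* has $(1-\delta)a_tn+O(1)$ items of each active type. Each item is a set clue, an open set clue, or $k_t$ unit clues. The list is declared void if an arm runs out. Its law does not depend on the order of the draws.

The unused units of a stratum form its *pool*. By Hoeffding's inequality, outside an *exceptional event* of probability $O(e^{-n^{1/4}})$, no arm runs out, and each pool has at least $\delta q_xn/2$ units and treated fraction $p_x+o(1)$.

A *pin* reveals the treatment of an independently and uniformly chosen unit, without using that unit up. Pins are recorded as a vector in $\{0,1,*\}^n$. Let $V$ consist of an admissible list and $J$ pins. Define
$$\mu_i=\mathbb E[Z_i\mid V],\qquad \mathcal H(J)=H(\mathbf Z\mid V),\qquad \nabla(J)=\mathcal H(J)-\mathcal H(J+1)=\frac1n\sum_i\mathbb Eh(\mu_i).$$
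The sequence $\nabla(J)$ is nonincreasing and lies in $[0,\log2]$.

Set $J_0=\lceil n^{19/20}\rceil$ and $J_1=\lceil n^{9/10}\rceil$. Call $V$ *stable* if $J\le J_0$ and
$$\nabla(J)-\nabla(J+J_1)\le n^{-1/40}.$$

For a fixed additional clue $X$, let $\rho$ be the empirical distribution of the $\mu_i$ over the pool of its stratum. The mean of $\rho$ is $p+o_p(1)$, so $\rho$ is within $o_p(1)$ of $\mathcal P$. Define $\psi_o$ as we defined $\psi_t$, using the law of $B$ given $O=o$, and set
$$\mathcal I_X(\rho)=\sum_o\Pr(O=o)\Big\{\int L(\psi_o)\,d\iota^{r}-\int L(\psi_o)\,d\rho^{r}\Big\}.$$
This function is uniformly continuous on the probability measures on $[0,1]$.

**Lemma S4.** *The following hold uniformly over admissible lists and numbers of pins.*

*(a) $I(\mathbf Z;X\mid V)=O(1)$.*

*(b) If $V$ is stable, then $I(\mathbf Z;X\mid V)=\mathbb E\,\mathcal I_X(\rho)+o(1)$.*

*(c) Suppose that $V$ is stable and Condition 2 holds. Then every fixed finite $\eta$-net of $\mathcal P$ contains a nonrandom $w$ that is within $2\eta$ of $\rho$ with probability $1-o(1)$.*

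*Proof.*

**Step 1: A likelihood calculation.** Given $(\mathbf Z,V)$ and $O=o$, consider the density of the new tuple $\mathbf i$ relative to $r$ independent uniform draws from the pool. It is at most $n^r$. Outside the exceptional event, it equals $\psi_o(\mathbf Z_{\mathbf i})+o(1)$ on tuples of distinct units. Therefore
$$I(\mathbf Z;X\mid V)=\sum_o\Pr(O=o)\,\mathbb E\operatorname*{avg}_{\mathbf i}\Big\{L(\psi_o(\mathbf Z_{\mathbf i}))-L\big(\mathbb E[\psi_o(\mathbf Z_{\mathbf i})\mid V]\big)\Big\}+o(1).\tag{S5}$$
This proves (a). The first term in braces averages to $\int L(\psi_o)\,d\iota^r+o(1)$.

**Step 2: A uniform prediction bound.** Let $V$ be stable. Let $\mathcal G(V)$ be any family of at most $\exp(n^{4/5})$ vectors in $[-1,1]^n$. We claim that
$$\mathbb E\max_{g\in\mathcal G(V)}|\langle g,\mathbf Z-\mu\rangle|=o(n).\tag{S6}$$

Take $J_1$ further pins, and let $\mu^+$ be the new posterior mean. Let $\hat g$ be $n$ times the average of $g_iZ_i$ over these pins. Hoeffding's inequality and a union bound give
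$$\mathbb E\max_g|\langle g,\mathbf Z\rangle-\hat g|=O(n^{19/20}).$$
By Jensen's inequality, the same bound holds with $\mu^+$ in place of $\mathbf Z$. Pinsker's inequality gives
$$2\,\mathbb E\|\mu^+-\mu\|^2\le n\{\nabla(J)-\nabla(J+J_1)\}=o(n).$$
Together these prove (S6).

**Step 3: Factorization.** Let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $V$. Then
$$\mathbb E\operatorname*{avg}_{\mathbf i}\big\{\mathbb E[\psi_o(\mathbf Z_{\mathbf i})\mid V]-\psi_o(\mu_{\mathbf i})\big\}^2=\mathbb E\operatorname*{avg}_{\mathbf i}\{\psi_o(\mathbf Z_{\mathbf i})-\psi_o(\mu_{\mathbf i})\}\{\psi_o(\mathbf Z'_{\mathbf i})-\psi_o(\mu_{\mathbf i})\}.$$
By multilinearity, $\operatorname{avg}_{\mathbf i}\psi_o(y_{\mathbf i})\psi_o(y'_{\mathbf i})$ is a fixed polynomial in the pool averages of $y_i$, $y_i'$ and $y_iy_i'$. Take $y'=\mathbf Z'$ or $y'=\mu$. Each is a function of $V$ and independent randomness. By (S6), replacing $y=\mathbf Z$ with $y=\mu$ changes these averages by $o_p(1)$. Hence the display is $o(1)$, and (S5) gives (b).

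**Step 4: Nearby observations have nearby posteriors.** Equip the possible values of $(\mathbf Z,V)$ with Hamming distance. The coordinates are the treatments, the selected units, the reports, and the entries of the pin vector. A ball of radius $n^{2/3}$ contains at most $\exp(Cn^{2/3}\log n)$ points.

By (S6), there is a *good* set of values $(z,\nu)$, of probability $1-o(1)$, on which the pools have size of order $n$ and
$$|\langle\mu(\nu)-\mu(\nu'),\,z-\mu(\nu)\rangle|=o(n)$$
uniformly over possible $\nu'$ within distance $n^{2/3}$ of $\nu$.

For good points $(z,\nu)$ and $(z',\nu')$ within that distance, put $g=\mu(\nu)-\mu(\nu')$. Then
$$\|g\|^2=\langle g,z'-\mu(\nu')\rangle-\langle g,z-\mu(\nu)\rangle+\langle g,z-z'\rangle=o(n).$$
Their pools differ in $o(n)$ units, so their measures $\rho$ are within $o(1)$ of each other.

**Step 5: Concentration.** We show that every 1-Lipschitz function $f(\mathbf Z,V)$ is within $O_p(\sqrt n)$ of a constant. Let $\xi$ collect $\mathbf Z$, all pairs $(B,O)$, and the pin locations. Given $\xi$, (S2) bounds the fluctuations of $f$ by $O_p(\sqrt n)$.

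On the set where $\mathbf Z$ is regular and no arm runs out, $\mathbb E[f\mid\xi]$ is $O(1)$-Lipschitz in $\xi$. To see this, take two values of $\xi$ at distance $d$. In each arm, their sets of slots and their sets of units differ by $O(d)$. Inject the common slots uniformly into the union of the two sets of units. For each value of $\xi$, redraw the $O(d)$ slots that received an unavailable unit, and fill the $O(d)$ remaining slots. This couples the two lists with $O(d)$ differences.

Extend this conditional mean to all values of $\xi$ with the same Lipschitz constant. Under the original law, Condition 2 expresses $\xi$ through $O(n)$ independent inputs, each affecting $O(1)$ coordinates. By the Efron–Stein inequality, the extension has variance $O(n)$. Conditioning on an event of probability $1-o(1)$ preserves the $O_p(\sqrt n)$ bound.

Finally, some point $w$ of the net is within $\eta+o(1)$ of $\rho$ on a set $E$ of good points whose probability is bounded below. Take $f$ to be the distance to $E$. Then, with probability $1-o(1)$, the pair $(\mathbf Z,V)$ is good and within $n^{2/3}$ of $E$. Step 4 gives (c). $\square$

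We record the values of $\mathcal I$ for $\rho\in\mathcal P$. Since $\int\psi_o\,d\rho^r=1$, the function $\mathcal I$ is additive when clues are combined. Direct substitution gives
$$\mathcal I_{\rm set}(\rho)=\ell_t-F_t(\rho^k),\qquad \mathcal I_{\rm unit}(\rho)=F_t(\iota,w^{k-1})-F_t(\rho,w^{k-1}).$$
Lemma S3 therefore yields
$$\mathcal I_{\rm set}(\rho)-k\,\mathcal I_{\rm unit}(\rho)\le g_c,\quad\text{with equality at }\rho=w.\tag{S7}$$

Let $H_c$ and $I_c$ refer to the assignment $B$ and the reports $O=(O_1,\dots,O_k)$ of class $c$. For an open set clue at $\rho=w$, the two terms defining $\mathcal I$ are $\ell_t+H_c(B)$ and $F_t(w^k)+I_c(B;O)$. Hence
$$\mathcal I_{\rm open}(w)=\mathcal I_{\rm set}(w)+H_c(B\mid O).\tag{S8}$$

### S1.4 Proof of Theorem 1

By Lemma S1, it suffices to work with $\mathcal M^\circ$.

**Step 1: Upper bound.** Fix a scheme. Start with $\lfloor(1-\delta)a_cn\rfloor$ set clues for each class $c$. These have the law of the first sets of each type in $\mathcal M^\circ$, with members listed in random order. Given them, the rest of $\mathcal M^\circ$ depends on $\mathbf Z$ only through the treatments in the pools. It therefore adds at most $\delta n\log2+o(n)$ to the information.

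Replace the set clues one at a time, each by $k_c$ unit clues of its class. Throughout, add $J$ pins and average over $J\in\{0,\dots,J_0-1\}$. The pins change the information by at most $J_0=o(n)$.

At each replacement, let $V$ consist of the pins and all the other clues. By telescoping, the average of $\nabla(J)-\nabla(J+J_1)$ is at most $J_1/J_0$. So $V$ is stable for all but an $o(1)$ fraction of the values of $J$. By Lemma S4(a,b) and (S7), the replacement decreases the averaged information by at most $g_c+o(1)$.

At the end, record for each used unit its class and reports, and give every other unit a blank. This vector is sufficient for $\mathbf Z$, because the order of the clues within a class is uniformly random given the vector. Its within-arm counts differ from those of $\mathbf Q$ by $O(\delta n)+o(n)$ in expectation. Apply Lemma S2 and (S3), and let $\delta\to0$ after $n\to\infty$. We obtain
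$$I(\mathbf Z;\mathcal M^\circ)\le n\bar\ell-\mathrm{TC}_n(\mathsf W)+nD(\mathsf W)+o(n).\tag{S9}$$
Condition 2 was not used. This proves the inequality "$\le$".

**Step 2: A strengthened lower bound.** Assume Condition 2. Fix an integer $R\ge1$ and $\varepsilon>0$. Let $A$ consist of every $R$th set of each active type in $\mathcal M^\circ$, and let $\mathbf Z_A$ be the treatments in these sets.

We will construct a finite family of schemes such that, for every large $n$, one of them satisfies
$$I(\mathbf Z;\mathcal M^\circ,\mathbf Z_A)\ge n\bar\ell-\mathrm{TC}_n(\mathsf W)+nD(\mathsf W)+\frac nR\sum_ca_cH_c(B\mid O)-3\varepsilon n.\tag{S10}$$

Start with $\lfloor(1-\delta)a_tn/R\rfloor$ batches of each active type. A batch has $R-1$ set clues and one open set clue. This list can be generated from $(\mathcal M^\circ,\mathbf Z_A)$.

For each stratum, fix a finite $\eta$-net of finitely supported measures in $\mathcal P$. By the formulas preceding (S7), the functions $\mathcal I_{\rm unit}$ are equicontinuous over all channels. So we can choose $\eta$ such that moving $\rho$ by $2\eta$ changes
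$$\mathcal I_{\rm batch}(\rho)-Rk\,\mathcal I_{\rm unit}(\rho)$$
by at most $\varepsilon/2$. The net does not depend on $\delta$.

**Step 3: Choosing a stable number of pins.** For the current list, define
$$G=\max_{J\ge0}\big\{\mathcal H(J)-(J_0-J)^2/J_0\big\}.$$
Then $\mathcal H(0)-J_0\le G\le\mathcal H(0)$. Since $0\le\nabla\le\log2$, a maximizer $J$ lies in $[J_0/2,J_0]$.

Remove one batch. By Lemma S4(a), the function $\mathcal H$ changes uniformly by $O(1)$, so $J$ remains a maximizer up to $O(1)$. Compare $J$ with $J-J_1$ and with $J+2J_1$. By monotonicity of $\nabla$, the reduced list satisfies
$$\nabla(J)\le\frac{2(J_0-J)+J_1}{J_0}+\frac C{J_1},\qquad \nabla(J)+\nabla(J+J_1)\ge\frac{4(J_0-J)-4J_1}{J_0}-\frac C{J_1}.$$
It follows that
$$\nabla(J)-\nabla(J+J_1)\le\frac{6J_1}{J_0}+\frac{3C}{J_1}.$$
Thus, for large $n$, the reduced list with $J$ pins is stable.

**Step 4: Adaptive replacement.** Take the nonrandom $w$ given by Lemma S4(c). Replace the removed batch by $Rk$ unit clues of class $c=(t,w)$. Evaluate the new objective at the same $J$. Lemma S4(b), (S7) and (S8) give
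$$G_{\rm new}-G_{\rm old}\ge Rg_c+H_c(B\mid O)-\varepsilon .$$

Repeat until no batch remains, and let $N_c$ count the batches replaced using class $c$. There are at most $n$ batches, so
$$I(\mathbf Z;\text{initial list})\ge I(\mathbf Z;\text{final list})+\sum_cN_c\{Rg_c+H_c(B\mid O)\}-\varepsilon n-o(n).$$

Choose scheme weights from a finite grid, depending on $\delta$ but not on $n$, such that $\sum_c|a_c-RN_c/n|\le3\delta$. As in Step 1, Lemma S2 compares the final list with the proxies of this scheme. For small enough $\delta$, this comparison and the change of weights cost at most $\varepsilon n$ in total. Now (S3) gives (S10).

The same argument with ordinary set clues in place of the open ones proves (S10) with both $\mathbf Z_A$ and the sum over $H_c$ deleted. The family of schemes is finite, so
$$\liminf_n\frac{I(\mathbf Z;\mathcal M^\circ)}n\ge\bar\ell-\sup_{\mathsf W}\{\mathrm{TC}(\mathsf W)-D(\mathsf W)\}-3\varepsilon .$$
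Let $\varepsilon\to0$. $\square$

### S1.5 Proof of Theorem 2

**Step 1: Part (a).** Suppose the design is uninformative. We show that $I(\mathbf Z;\mathcal M)\ge n\bar\ell-o(n)$. By (S9), this forces $\Lambda\le1$.

Fix $\delta>0$. Order the first $\lfloor(1-\delta)a_tn\rfloor$ sets of each active type so that every initial segment has type counts proportional to $a_t$, up to $O(1)$. Let $\mathcal M_s$ be the first $s$ sets of $\mathcal M$ in this order. Draw $\mathbf Z'$ from the law of $\mathbf Z$ given $\mathcal M_s$, using independent randomness. All the estimates below are uniform in $s$.

Let the next set have type $t$ and stratum $x$. Put $b_i=Z_i'-p_x$ on the pool of $x$, and $b_i=0$ elsewhere. By (1), $\langle\mathbf b,\mathbf v\rangle=o_p(n)$.

Under $\mathcal M^\circ$, given $\mathbf Z$ and the initial segment, the remaining arrangement is uniform. A pool unit then has conditional mean $\gamma_x(Z_i-p_x)+o(1)$ for $v_i$, where
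$$\gamma_x=\frac{\sum_{t'\text{ in }x}a_{t'}k_{t'}\pi_{t'}(1-\pi_{t'})}{q_xp_x(1-p_x)}>0 .$$
By (S2), $\langle\mathbf b,\mathbf v\rangle$ deviates from its conditional mean by more than $n^{2/3}$ with probability $O(e^{-n^{1/4}})$. This holds for any rule that generates $\mathbf b$ from the initial segment. Passing to $\mathcal M$ multiplies the probability by at most $n^C$. Hence
$$\sum_{i\in\text{pool}}(Z_i'-p_x)(Z_i-p_x)=o_p(n).$$

Both $\mathbf Z$ and $\mathbf Z'$ have treated fraction $p_x+o(1)$ on the pool. So $\mathbf Z'$ has treated fraction $p_x+o_p(1)$ within each $\mathbf Z$-arm of the pool. A set drawn uniformly among those of type $t$ under $\mathbf Z$ therefore has type $t$ under $\mathbf Z'$ with probability $e^{-\ell_t}+o(1)$.

Let $\zeta_s$ be the expected total variation distance between this uniform draw and the law of the actual next set given $(\mathbf Z,\mathcal M_s)$. Lemma S1, the chain rule and Pinsker's inequality give $\sum_s\zeta_s^2=O(\log n)$. The actual next set is always compatible with $\mathbf Z$. Data processing, applied to the event of compatibility, yields
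$$I(\mathbf Z;\mathcal M_{s+1}\mid\mathcal M_s)\ge-\log\{e^{-\ell_t}+\zeta_s+o(1)\}\ge\ell_t-C\zeta_s-o(1).$$
Summing gives $I(\mathbf Z;\mathcal M)\ge(1-\delta)n\bar\ell-o(n)$. Let $\delta\to0$.

**Step 2: Part (b), entropy of a sparse subsample.** For a class of size $k\ge2$, let $d$ be the total variation distance between the two output laws of its channel. The chain rule gives
$$D_c\ge I(O_1;O_{-1})\ge I(O_1;O_2).\tag{S11}$$
Take an event attaining $d$. Its indicators at $O_1$ and $O_2$ have covariance $-d^2/k^2$, so Pinsker's inequality gives $D_c\ge2d^4/k^4$. The channel can be simulated while reading its input only with probability $d$, so $I_c(B;O)\le kd$. Since $\Lambda<1$, minimizing over $d$ gives
$$R(1-\Lambda)D_c+H_c(B\mid O)\ge\log k-CR^{-1/3},$$
where $C$ depends neither on $R$ nor on the channel. This also holds for $k=1$.

Useless channels in (S9) give $I(\mathbf Z;\mathcal M^\circ)\le n\bar\ell+o(n)$. Subtract this from (S10), and use $\mathrm{TC}_n\le n\Lambda D+o(n)$ on the finite family of schemes. Letting $\varepsilon\to0$ gives
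$$H(\mathbf Z_A\mid\mathcal M^\circ)\ge\frac nR\sum_ta_t\log k_t-CnR^{-4/3}-o(n).\tag{S12}$$

**Step 3: Part (b), conclusion.** The labels of sets of the same type are exchangeable. Thus (S12) also holds, conditionally on $A$, if $A$ is a fresh uniform sample of $\lfloor S_t/R\rfloor$ sets of each active type.

Couple $\mathcal M$ and $\mathcal M^\circ$ as in Lemma S1. Conditioning also on $\mathcal M$ costs $o(n)$ entropy. So the law of $\mathbf Z_A$ given $(\mathcal M,\mathcal M^\circ,A)$ has expected relative entropy at most $CnR^{-4/3}+o(n)$ from independent uniform randomization within the sets of $A$.

Fix $\mathbf b$. Let $\mathbf v^\circ$ be defined from $\mathcal M^\circ$, and let $X_A$ be the sum of $b_i(\mathcal M)v_i^\circ$ over the units in $A$. Under uniform randomization, Hoeffding's lemma gives $\mathbb Ee^{\theta|X_A|}\le2e^{C\theta^2n/R}$. Apply (S1) with $g=R^{-1/6}|X_A|$ to obtain, under the true law,
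$$\mathbb E|X_A|\le CnR^{-7/6}+o(n).$$

Averaging over $A$ gives $R\,\mathbb E[X_A\mid\mathbf Z,\mathcal M,\mathcal M^\circ]=\langle\mathbf b,\mathbf v^\circ\rangle+o(n)$. Also $\mathbb E\|\mathbf v-\mathbf v^\circ\|_1=o(n)$. Hence
$$\mathbb E|\langle\mathbf b,\mathbf v\rangle|\le CnR^{-1/6}+o(n),$$
uniformly in $\mathbf b$. Let $R\to\infty$. $\square$

### S1.6 Proof of Theorem 3

We use the identity $\mathrm{TC}_n=\sum_iI(Q_i;Q_{<i})$. Let $\sigma_i$ be $Z_i$ standardized to mean zero and variance one.

**Step 1: Part (a).** Take useless channels, with one class per type. Then $D=0$, and $Q_i$ is a random type. Its treated fraction satisfies
$$\mathbb E[\pi_{Q_i}\mid\mathbf Z]=p_x+\frac{\operatorname{Var}(\pi_{Q_i})}{p_x(1-p_x)}(Z_i-p_x).$$
The slope is positive by assumption. Pinsker's inequality therefore gives $I(Q_i;Q_j)\ge\Sigma_{ij}^2/C$ for $i\ne j$. Each row of $\Sigma$ has at most $\Delta$ nonzero off-diagonal entries, so
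$$\mathrm{TC}_n\ge\frac1{C\Delta}\sum_{j<i}\Sigma_{ij}^2 .$$
Thus $\mathrm{TC}>0$, and $\Lambda=\infty$.

**Step 2: Part (b).** Use reports in $\{-1,1\}$ whose conditional mean is $\varepsilon$ times the standardized input. Any $r$ reports from one set have density
$$1-\frac{\varepsilon^2}{k-1}\sum_{j<l}o_jo_l+O(\varepsilon^3)$$
relative to the uniform law. Their relative entropy from that law is $\binom r2\varepsilon^4/\{2(k-1)^2\}+O(\varepsilon^5)$. Taking $r=k$ and $r=k-1$ gives
$$D=\frac{\varepsilon^4}{4(k-1)}+O(\varepsilon^5).$$

Let $X_i$ be the sum of the reports in $Q_i$, divided by $\sqrt{k-1}$, and put $\beta=\varepsilon^2/(k-1)$. Then $\mathbb E[X_i\mid\mathbf Z]=-\sqrt\beta\,\sigma_i$ and $\mathbb EX_i^2=1+O(\varepsilon^2)$.

Apply (S1) to the law of $(Q_i,Q_{<i})$ and the product of its two marginals, with $g=\beta X_i\sum_{j<i}\Sigma_{ij}X_j$. Under the joint law, $g$ has mean $\beta^2\sum_{j<i}\Sigma_{ij}^2$. Under the product law, $\log\mathbb Ee^g$ is half of this plus $O(\varepsilon^6)$. Therefore
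$$\mathrm{TC}\ge\frac{\varepsilon^4(\mathcal B-1)}{4(k-1)^2}-O(\varepsilon^6).$$
Divide by $D$ and let $\varepsilon\to0$.

**Step 3: Part (c).** For a standardized Bernoulli$(1/k)$ variable $\sigma$ and an observation $X$, put $\chi(X)=\operatorname{Var}\mathbb E[\sigma\mid X]$. Pinsker's inequality and the chi-squared bound on relative entropy give
$$\chi(X)/C_k\le I(\sigma;X)\le\chi(X).$$
If $X$ and $X'$ are conditionally independent given $\sigma$, their density relative to the product law is $1+\mathbb E[\sigma\mid X]\,\mathbb E[\sigma\mid X']$, which is at most $k$. Hence
$$\chi(X)\chi(X')/(2k)\le I(X;X')\le\chi(X)\chi(X').\tag{S13}$$

For class $c$, let $\chi_c=\chi(O_{-1})$, with $B_1$ as the input. Then
$$\chi_c\le C_kI(B;O_{-1})\le C_k(k-1)\chi(O_1).$$
After enlarging $C_k$, (S11) and (S13) give $\chi_c^2\le C_kD_c$. The value $\chi_i=\chi(Q_i)$, with input $Z_i$, is the average of the $\chi_c$ in its stratum with weights $a_ck/q_x$. So $\sum_i\chi_i^2\le C_knD+o(n)$.

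With $Z_i^*$ as the input, the value for $Q_i$ is $u^2\chi_i$. The proxies of other units that are not close to $i$ are jointly independent of $Z_i^*$, and all proxies are conditionally independent given $\mathbf Z^*$. Thus
$$I(Z_i^*;Q_{<i})\le\sum_{j\text{ close to }i}I(Z_j^*;Q_j)\le u^2\sum_{j\text{ close to }i}\chi_j .$$
By (S13),
$$\mathrm{TC}_n\le C_ku^4\sum_i\sum_{j\text{ close to }i}\chi_i\chi_j\le C_k\Delta u^4\sum_i\chi_i^2 ,$$
which proves (c).

**Step 4: Part (d), information along a tree.** By (b), only the case $\mathcal B<2$ remains. We first prove a subadditivity bound of the kind used by Evans et al. (2000).

Let $X,X'$ be conditionally independent observations of a fair sign. Let $y,y'$ be independent variables distributed as their respective posterior means. With $0/0=0$,
$$1-\chi(X,X')=\mathbb E\frac{(1-y^2)(1-y'^2)}{1+yy'}\ge\mathbb E(1-y^2)(1-y'^2)(1-yy')\ge1-\chi(X)-\chi(X').$$
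The last step uses $\mathbb Ey=0$ and $|\mathbb Ey^3|\le\mathbb Ey^2$, and the same facts for $y'$.

Now represent a channel by the mean-zero law $w$ on $[-1,1]$ of its posterior mean, with moments $m_l(w)$. Suppose that every unit is observed through $w$, with outputs $Q_j$. Crossing an edge multiplies $\chi$ by $\theta_e^2$, and $\Sigma_{ij}$ is the product of the $\theta_e$ on the path from $i$ to $j$. Root the tree at $i$, which does not change its law. Induction from the leaves gives
$$\operatorname{Var}\mathbb E[\sigma_i\mid Q_{-i}]\le m_2(w)\sum_{j\ne i}\Sigma_{ij}^2.\tag{S14}$$

**Step 5: Part (d), optimization over channels.** Define an inner product on moment sequences by
$$\langle w,w'\rangle=\iint L(1-yy')\,dw\,dw'=\sum_{l\ge2}\frac{m_l(w)m_l(w')}{l(l-1)} .$$
For pairs, $D_c=\|w_c\|^2$. The proxy channel $w$ of a scheme is the reflection of $\sum_c2a_cw_c$, so $D\ge\|w\|^2/2$ by convexity. It suffices to find $\lambda<1$ such that, for large $n$,
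$$\mathrm{TC}_n(w)/n-\lambda\|w\|^2/2\le0\quad\text{for all mean-zero }w.\tag{S15}$$
Here $\mathrm{TC}_n(w)=\int L\big(\mathbb E\prod_i(1+y_i\sigma_i)\big)\,dw^n$.

By compactness, the left side of (S15) has a maximizer $w$. Let $\tilde w_i$ be the law of $-\mathbb E[\sigma_i\mid Q_{-i}]$, and let $\tilde w$ be the average of these laws. If only unit $i$ changes its channel to $w'$, the total correlation is a constant plus $I(Q_i;Q_{-i})=\langle w',\tilde w_i\rangle$. The derivative at $w$ in the direction $\tilde w-w$ is therefore
$$\langle\tilde w-w,\ \tilde w-\lambda w\rangle,$$
which must be nonpositive. It follows that
$$\frac{|m_2(\tilde w)-m_2(w)|}{\sqrt2}\le\|\tilde w-w\|\le(\lambda^{-1}-1)\|\tilde w\|\le(\lambda^{-1}-1)\,m_2(\tilde w).$$
Combining this with (S14),
$$m_2(w)\le\{1+\sqrt2(\lambda^{-1}-1)\}\,\{n^{-1}\operatorname{tr}(\Sigma^2)-1\}\,m_2(w).$$
Since $\mathcal B<2$, some fixed $\lambda<1$ makes the coefficient less than one for all large $n$. Then $w$ is the point mass at zero, and the maximum in (S15) is zero. $\square$

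### S1.7 Proof of Theorem 4

Following Hoeffding (1952), let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $(\mathbf Y,\mathcal M)$. Primes denote quantities computed from $\mathbf Z'$. Note that $\mathbf Y$ is independent of $(\mathbf Z,\mathbf Z',\mathcal M)$.

**Step 1: Covariance of two copies.** Let $k_i$ be the size of the set containing $i$, and put $\tilde v_i=k_iv_i/(k_i+1)$. Let $\tilde Y_i$ be the probability integral transform of $Y_i$. Define
$$\Gamma=\operatorname{Cov}(\tilde{\mathbf Y})+\operatorname{diag}\{1/(12k_i)\}.$$
The eigenvalues of $\Gamma$ lie between two positive constants.

Condition on $(\mathbf Z,\mathbf Z',\mathcal M)$. The contribution of set $s$ to $T$ is
$$T_s=\frac1{n_s+1}\sum_{i\in s}v_i\operatorname{rank}_s(Y_i).$$
Outcomes within a set are independent and identically distributed. So $T_s$ has mean zero, and
$$\operatorname{Cov}(T_s,T_s')=\frac{1+1/n_s}{12}\sum_{i\in s}\tilde v_i\tilde v_i',\qquad \mathbb E[T_s\mid Y_i]=\tilde v_i(\tilde Y_i-\tfrac12).$$
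If two sets $s$ and $l$ are joined by exactly one close pair $(i,j)$, then $\operatorname{Cov}(T_s,T_l')=\tilde v_i\tilde v_j'\Gamma_{ij}$. If they are joined by none, the covariance is zero.

For regular $\mathbf Z$, the expected number of pairs of sets in $\mathcal M^\circ$ joined by two or more close pairs is $O(1)$. Indeed, there are $O(n^2)$ choices of two disjoint close pairs, each joining the same two sets with probability $O(n^{-2})$. There are $O(n)$ overlapping choices, each doing so with probability $O(n^{-1})$. By Lemma S1, the corresponding number for $\mathcal M$ is $o_p(n)$. Therefore
$$\frac1n\operatorname{Cov}(T,T'\mid\mathbf Z,\mathbf Z',\mathcal M)=r_n+o_p(1),\qquad r_n=\frac{\tilde{\mathbf v}^\top\Gamma\tilde{\mathbf v}'}n .$$
Likewise, $\operatorname{Var}(T\mid\mathbf Z,\mathcal M)=\tilde{\mathbf v}^\top\Gamma\tilde{\mathbf v}+o_p(n)$.

**Step 2: Joint limits and part (a).** The last quadratic form is a sum of $O(n)$ bounded terms. Each depends on the treatments and set types of two equal or close units. By Lemmas S1 and S2, we may replace the set types by the proxies for useless channels, at a cost of $o_p(n)$. The resulting sum has variance $O(n)$ by Condition 1. Hence
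$$\tilde{\mathbf v}^\top\Gamma\tilde{\mathbf v}/n=\tau_n^2+o_p(1)$$
for bounded constants $\tau_n$. They are bounded away from zero because a positive fraction of the units are matched.

A sum of $O(n)$ uniformly bounded centered variables, with a dependency graph of bounded degree and variance of order $n$, is asymptotically normal after standardization (Baldi and Rinott, 1989). If its variance is $o(n)$, it is $o_p(\sqrt n)$. Apply these facts conditionally to linear combinations of $T$ and $T'$. Along any subsequence on which $\tau_n\to\tau$ and $r_n\to r$ in distribution,
$$(T,T')/\sqrt n\to(N,N')\quad\text{in distribution}.\tag{S16}$$
Given $r$, the limit is centered bivariate normal with variances $\tau^2$ and covariance $r$. This proves (a).

**Step 3: Reduction to property (1).** Let $\Xi=\mathbb E[\mathbf v\mathbf v^\top\mid\mathcal M]$. We have
$$\mathbb E[\langle\mathbf b,\mathbf v\rangle^2\mid\mathcal M]\le n\|\Xi\|_F,\qquad \mathbb E\|\Xi\|_F^2=\mathbb E\langle\mathbf v',\mathbf v\rangle^2\le n\,\mathbb E|\langle\mathbf v',\mathbf v\rangle| .$$
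Since $\mathbf v'$ is an admissible randomized score, (1) is equivalent to $\mathbb E\|\Xi\|_F^2=o(n^2)$.

With $\tilde\Xi=\mathbb E[\tilde{\mathbf v}\tilde{\mathbf v}^\top\mid\mathcal M]$,
$$n^2\,\mathbb Er_n^2=\mathbb E\|\Gamma^{1/2}\tilde\Xi\,\Gamma^{1/2}\|_F^2 .$$
This is within constant factors of $\mathbb E\|\Xi\|_F^2$. As $r_n$ is bounded, the design is uninformative if and only if $r_n\to0$ in probability.

**Step 4: Part (b).** If $r_n\to0$ in probability, the limits in (S16) are independent. For each $y$, the variable $\Pr(T\le y\tau_n\sqrt n\mid\mathbf Y,\mathcal M)$ then has mean tending to $\Phi(y)$ and second moment tending to $\Phi(y)^2$. It therefore converges to $\Phi(y)$ in probability. By monotonicity, the convergence is uniform in $y$.

Also $\mathbb ET^2/(n\tau_n^2)\to1$ by bounded convergence. Together with (a), this makes $T^2/n$ uniformly integrable. The first two conditional moments thus converge as well, so $\sigma_T^2/(n\tau_n^2)\to1$ in probability. This proves (2).

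**Step 5: Part (c).** If the design is informative, choose a subsequence in (S16) with $4\alpha_0:=\Pr(r\ne0)>0$. Fix $K$. The variable $N'$ is independent of $r$. Given both, $N$ has mean $rN'/\tau^2$ and variance at most $\tau^2$. So, for a large enough fixed $y$,
$$\Pr(|N|>K\mid N'>y)\ge3\alpha_0 .$$

Put $P_n=\Pr(|T|>K\sqrt n\mid\mathbf Y,\mathcal M)$. By conditional independence, for large $n$ in the subsequence,
$$\mathbb E\big[P_n\mathbf 1\{T'>y\sqrt n\}\big]\ge2\alpha_0\Pr(T'>y\sqrt n).$$
Since $P_n\le\alpha_0+\mathbf 1\{P_n\ge\alpha_0\}$, it follows that
$$\Pr(P_n\ge\alpha_0)\ge\alpha_0\Pr(T'>y\sqrt n)\to\alpha_0\Phi(-y/\tau)>0 .$$
This proves (3).

Finally, suppose that (2) held with some scale $\hat\sigma(\mathbf Y,\mathcal M)$. Tightness of $T/\sqrt n$ would make $\hat\sigma/\sqrt n$ tight. Taking characteristic functions and using (a) would give
$$\mathbb Ee^{-\theta^2\hat\sigma^2/(2n)}\to e^{-\theta^2\tau^2/2}\quad\text{for all }\theta$$
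along the subsequence. By the continuity theorem for Laplace transforms, $\hat\sigma^2/n\to\tau^2$ in probability. Then $P_n\to2\Phi(-K/\tau)$ in probability, which contradicts the preceding bound when $K$ is large. $\square$
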